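# Sharp Limits of Anchored Curvature Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curvature-based certificate bounds the distance from an input to the decision boundary using the logit, its gradient, and a Lipschitz constant of the gradient, possibly anchored at the input. We determine how much of the true distance it can certify when the model is chosen optimally and its constants are known exactly. If a fraction $\eta$ of the inputs may be given up, the answer in $\ell_p^n$ is $\Theta(\max\{\eta,\theta\})$, where $\theta$ has order $n^{-1/2}$, $1$ and $(\log n)^{-1/2}$ for $p=1,2,\infty$. Without anchoring it is $\Theta(\theta)$. A ball is a worst-case decision region. We then study Taylor certificates of every degree $k\le n$ on separated data and show that anchoring is worth exactly one derivative. The impossibility results hold for every architecture and every method of bounding derivatives.

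## 1 Introduction

A robustness certificate proves that no small perturbation changes a prediction. For a binary classifier with logit difference $f$, the simplest one is the radius $|f(x)|/L_f$, where $L_f$ is a Lipschitz constant. In principle it loses nothing: the signed distance function describes the same classifier and makes the certificate exact everywhere (Leino et al., 2021; Béthune et al., 2022).

Entesari, Sharifi and Fazlyab (2024) use one more derivative. They introduce the *anchored* curvature constant
$$L(x)=\sup_{\delta\ne0}\frac{\|\nabla f(x+\delta)-\nabla f(x)\|_{p^*}}{\|\delta\|_p},$$
and certify the largest radius $r=\underline\varepsilon_1^*(x)$ satisfying
$$r\|\nabla f(x)\|_{p^*}+\tfrac12L(x)r^2\le|f(x)|.\tag{1}$$
They propose tighter curvature bounds as future work, and Entesari and Fazlyab (2026) continue to the next derivative.

**Our Contributions:** We ask what remains uncertifiable once estimation and training are perfect.

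- We find the worst-case fraction of the true radius that (1) can certify, up to absolute constants, for every $p$, every dimension and every failure probability $\eta\le1/2$. In $\ell_1$ it is $\max\{\eta,n^{-1/2}\}$.
- We show that for $p\in\{1,\infty\}$ the same hard example admits no curvature-based attack certificate.
- For separated data, we find the optimal radius of anchored Taylor certificates of every degree, up to constants for fixed finite $p$ and logarithms for $p=\infty$. In $\ell_2$, anchored certificates of degree two and three are dimension-free. Degree four loses a factor $n^{1/8}$, and a constant fraction of the margin is recovered only at degree $\Omega(n)$.

We know of no earlier impossibility result for anchored constants.

### 1.1 Related Work

**Limits of Certification:** Curvature-based certificates go back to Singla and Feizi (2020). For Lipschitz certificates, Leino (2023) identifies losses caused by piecewise linear models. Randomized smoothing has a dimension barrier for $p>2$ (Blum et al., 2020; Yang et al., 2020). The polynomial barrier for (1) occurs in the opposite range, $p<2$.

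**Smooth Functions on Normed Spaces:** For *global* constants, the qualitative picture is classical. Bump functions with Lipschitz gradient require a 2-smooth renorming (Fabian et al., 1983). Hilbert space admits uniform approximation with Lipschitz gradients (Lasry and Lions, 1986), but not with Lipschitz Hessians (Nemirovskii and Semenov, 1973; see also Wells, 1973). Chang (2015) gives polynomial dimension bounds for the related Whitney extension problem. Our global estimates quantify this picture and serve as the benchmark for anchoring.

We borrow the insertion lemma of Kryštof (2018), which Johanis also uses for smoothing. Other standard tools are randomly shifted partitions, Lindeberg's replacement method, Gilbert–Varshamov codes, and band-limited mollifiers (Diakonikolas et al., 2010).

### 1.2 Preliminaries and Notation

Fix $p\in[1,\infty]$. We write $\|\cdot\|$ for the $\ell_p$ norm on $\mathbb R^n$ and $\|\cdot\|_*$ for its dual. The letters $c,C$ denote positive absolute constants. Set
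$$q=2,\quad\theta=n^{1/2-1/p}\quad(p\le2),\qquad q=\min\{p,2+\log_2n\},\quad\theta=(q-1)^{-1/2}\quad(p>2).$$

**Definition 1.1** (Classifier and model). A *classifier* is a pair of disjoint nonempty open sets $\Omega_\pm$ with common boundary $Z=\mathbb R^n\setminus(\Omega_+\cup\Omega_-)$. Its *true radius* is $\varepsilon^*(x)=\operatorname{dist}(x,Z)$. A *model* for it is any $f\in C^1(\mathbb R^n)$ with $\pm f>0$ on $\Omega_\pm$.

The *global* version of (1) replaces $L(x)$ by $\sup_yL(y)$. An infinite constant certifies radius zero. Replacing a constant by an upper bound only shrinks the radius, so it suffices to prove impossibility for exact constants.

## 2 Efficiency of Curvature-based Certificates

### 2.1 Limits of Robustness Certificates

**Definition 2.1** (Efficiency). Let $\rho^{\rm anc}(\eta)$ be the supremum of all $\rho$ with the following property. For every classifier and every input distribution $\mu$, some model satisfies
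$$\mu\{x:\underline\varepsilon_1^*(x)<\rho\,\varepsilon^*(x)\}\le\eta.$$
Define $\rho^{\rm glob}(\eta)$ in the same way for the global certificate.

**Theorem 2.2** (Sharp efficiency). For all $n$, $p$ and $\eta\in[0,1/2]$,
$$c\max\{\eta,\theta\}\le\rho^{\rm anc}(\eta)\le40\max\{\eta,\theta\},\qquad\theta/10\le\rho^{\rm glob}(\eta)\le9\theta.$$

In $\ell_1$, anchoring can therefore gain a factor of order $\sqrt n$ at the median input over every globally certified model of the same classifier. The gain disappears when the failure probability must be below $n^{-1/2}$. The theorem follows from the next two propositions.

#### 2.1.1 A hard classifier

We use unit vectors $v_1,\dots,v_N$ whose signed sums $\sum_i\sigma_iv_i$ all have the same norm $\Gamma$.

- For $p\le2$, take the standard basis, so $N=n$ and $\Gamma=n^{1/p}$.
- For $p>2$, let $N=\lfloor\min\{p,1+\log_2n\}\rfloor\ge(q-1)/2$. Index $2^{N-1}$ coordinates by the sign vectors $\omega\in\{\pm1\}^N$ with $\omega_1=1$, and put $v_i(\omega)=2^{-(N-1)/p}\omega_i$. The coordinate $\omega=\pm\sigma$ shows that $\Gamma\ge N/2$.

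In both cases $\sqrt N/\Gamma\le3\theta$. Let $\Omega_-$ be the open unit ball and $\Omega_+$ its exterior. With $T=2\log(3/\theta^2)$, let $\mu$ be the law of
$$x(t,\sigma)=\frac{e^t}{\Gamma}\sum_i\sigma_iv_i,\qquad(t,\sigma)\text{ uniform on }[2,2+T]\times\{\pm1\}^N.\tag{2}$$

**Proposition 2.3** (A ball is hard). Let $f$ be any model for this classifier.

(a) If the anchored radius is at least $\rho\varepsilon^*$ with probability at least $1-\eta\ge1/2$, then $\rho\le40\max\{\eta,\theta\}$.

(b) The global radius is at least $\rho\varepsilon^*$ with probability at most $36\theta^2/\rho^2$.

In (a), the constants vary from point to point and may be infinite on an arbitrary exceptional set. We therefore work with $\log f$. It must grow along rays, while a discrete integration by parts shows that the certified points contribute little to that growth. All proofs are in Appendix A.

#### 2.1.2 Matching models

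**Proposition 2.4** (Optimal models). Fix any classifier.

(a) Some model has global radius at least $\theta\varepsilon^*(x)/10$ at every $x$. For $p=2$, the factor can be taken to be $1/\sqrt6$.

(b) For every $\mu$ and $\eta\in(0,1/2]$, some model has anchored radius at least $c\eta\varepsilon^*(x)$ with probability at least $1-\eta$.

In $\ell_2$, we can locate the global efficiency to within two percent.

**Proposition 2.5** (Euclidean constants). For $p=2$ and $n\ge2$,
$$0.408<1/\sqrt6\le\rho^{\rm glob}(0)\le\sqrt2-1<0.415,\qquad\rho^{\rm anc}(0)\le\sqrt3-1.$$

### 2.2 Limits of Attack Certificates

The attack certificate of Entesari et al. (2024) is the smallest $r>0$, if one exists, with $|f(x)|-r\|\nabla f(x)\|_*+\frac12L(x)r^2\le0$.

**Proposition 2.6** (No attack certificates). Let $p\in\{1,\infty\}$ and $n\ge2$. No model for the ball has an attack certificate at any of the points (2).

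## 3 Certificates of Higher Degree

We now allow more derivatives, and we let training move the decision boundary. Only a data set is prescribed.

### 3.1 Optimal Radii on Separated Data

For a symmetric $j$-linear form $B$, put $\|B\|=\sup_{\|h\|\le1}|B(h,\dots,h)|$. Its multilinear norm is at most $e^j\|B\|$ by polarization. For $f\in C^{k-1}$, let $P_x$ be its Taylor polynomial of degree $k-1$ at $x$, and define
$$L_k(x)=\sup_{y\ne x}\frac{\|D^{k-1}f(y)-D^{k-1}f(x)\|}{\|y-x\|}.$$
Taylor's theorem gives $|f(x+\delta)-P_x(\delta)|\le L_k(x)\|\delta\|^k/k!$.

**Definition 3.1** (Degree-$k$ certificate). A point $x$ with label $\pm$ is *certified at radius $r$* if $\pm f(x)>0$ and
$$\pm P_x(\delta)\ge L\|\delta\|^k/k!\quad\text{for all }\|\delta\|\le r.\tag{3}$$
Here $L=L_k(x)$ in the anchored case, and $L=\sup_yL_k(y)$ in the global case. Let $R_k^{\rm anc}$ and $R_k^{\rm glob}$ be the suprema of the radii $r$ such that, for any two sets $A_\pm$ at distance at least $2$, some $f$ certifies all their points at radius $r$.

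Degree two is (1). Degree three is the cubic bound of Entesari and Fazlyab (2026), optimized exactly. The Lipschitz certificate attains radius $1$ on all such data.

**Theorem 3.2** (Anchoring is worth one derivative). Let $2\le k\le n$, $s=\min\{p,2\}$ and $\Lambda_j=(n/k)^{\max\{j/s-1,\,0\}}$. Then
$$cq^{-1/2}\Lambda_k^{-1/k}\le R_k^{\rm glob}\le C\Lambda_k^{-1/k},$$
$$cq^{-1/2}\Lambda_{k-1}^{-1/k}\le R_k^{\rm anc}\le Cq^{1/(2k)}\Lambda_{k-1}^{-1/k}.$$
Moreover, one finite data set witnesses both upper bounds in a stronger form. If $r$ exceeds the relevant bound and $\pm f\ge0$ within distance $r$ of $A_\pm$, then fewer than half of the points are certified at radius $r$.

### 3.2 Comparison with Existing Certificates

Theorem 3.2 gives the following orders, up to logarithmic factors for $\ell_\infty$.

| Norm | Constant | $k=2$ | $k=3$ | $k=4$ | $\log n\le k\le n$ |
|---|---|---|---|---|---|
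| $\ell_2,\ell_\infty$ | global | $1$ | $n^{-1/6}$ | $n^{-1/4}$ | $\sqrt{k/n}$ |
| $\ell_2,\ell_\infty$ | anchored | $1$ | $1$ | $n^{-1/8}$ | $\sqrt{k/n}$ |
| $\ell_1$ | global | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-3/4}$ | $k/n$ |
| $\ell_1$ | anchored | $1$ | $n^{-1/3}$ | $n^{-1/2}$ | $k/n$ |

Entesari et al. (2024) and Entesari and Fazlyab (2026) show that raising the degree helps when the next constant, or the radius, is small enough. The table shows when training can make that constant small enough to certify a constant fraction of the margin. Among fixed degrees with anchored constants, the last that permits this is two in $\ell_1$ and three in $\ell_2$.

## 4 Conclusion

We determined the loss that remains in anchored curvature certificates under perfect estimation and training, and the effect of adding derivatives. Three questions remain. The exact Euclidean constants are open, and Theorem 3.2 has a logarithmic gap for $p=\infty$. Also, our matching models are general functions: we do not claim that small networks with efficiently computed bounds attain their radii.

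## Impact Statement

This work is theoretical. It identifies guarantees that a family of certification methods cannot provide.

## A Theorems and Proofs

### Proof of Proposition 2.3

**(a)** Certificates are sound, so $\rho\le1$. Put $\gamma=\rho/2$. We may assume $\gamma\ge\theta$.

Call $x=x(t,\sigma)$ *good* if (1) holds with $r=\gamma e^t$. Since $\varepsilon^*(x)=e^t-1\ge e^t/2$, good points have probability at least $1-\eta$. They form a closed set, because $L(\cdot)$ is a supremum of continuous functions.

At a good point, $\|\nabla f(x)\|_*\le f(x)/r$ and $L(x)\le2f(x)/r^2$. Hence, for every $y$, with $w=\|y-x\|/r$,
$$\|\nabla f(y)-\nabla f(x)\|_*\le\frac{2wf(x)}r,\qquad|f(y)-f(x)|\le(w+w^2)f(x).\tag{4}$$
Write $\varphi_\sigma(t)=\log f(x(t,\sigma))$.

*Step 1: good points contribute little growth.* Fix $t$ and let $V=\nabla f/f$. Take good points $x,y$ of norm $e^t$, ordered so that $f(y)\le f(x)$. Then
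$$V(y)-V(x)=\frac{\nabla f(y)-\nabla f(x)}{f(x)}+V(y)\Big(1-\frac{f(y)}{f(x)}\Big).$$
The last bracket lies between $0$ and $\min\{1,w+w^2\}\le2w$, and $\|V(y)\|_*\le1/r$. Therefore
$$\|V(y)-V(x)\|_*\le4\|y-x\|/r^2.\tag{5}$$

Let $G$ be the set of good sign vectors, and let $\eta_t$ be the measure of its complement. Let $G^+$ consist of the sign vectors within Hamming distance one of $G$. For $\sigma\in G^+$, choose a nearest $\sigma'\in G$ and define
$$W(\sigma)=e^tV(x(t,\sigma')),\qquad a_i(\sigma)=\sigma_i\langle W(\sigma),v_i\rangle/\Gamma.$$
All signed sums of the $v_i$ have norm $\Gamma$, so $\sum_i|a_i(\sigma)|\le\|W(\sigma)\|_*\le1/\gamma$. For $\sigma\in G$, we have $\sum_ia_i(\sigma)=\varphi_\sigma'(t)$.

Let $\sigma^i$ denote $\sigma$ with its $i$-th sign flipped. If both lie in $G^+$, their chosen good points differ in at most three signs, and so are within distance $6e^t/\Gamma$. By (5),
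$$a_i(\sigma)+a_i(\sigma^i)=\sigma_i\langle W(\sigma)-W(\sigma^i),v_i\rangle/\Gamma\le24/(\gamma\Gamma)^2.$$
Sum this over the at most $N2^{N-1}$ edges inside $G^+$, and divide by $2^N$. Every term $a_i(\sigma)$ with $\sigma\in G$ appears. The other terms have $\sigma\notin G$, so they total at most $\eta_t/\gamma$ in absolute value. Thus
$$\mathbb E_\sigma\big[\mathbf 1_G\,\varphi_\sigma'(t)\big]\le\frac{12N}{\gamma^2\Gamma^2}+\frac{\eta_t}\gamma\le\frac{108\theta^2}{\gamma^2}+\frac{\eta_t}\gamma.\tag{6}$$

*Step 2: growth is forced along each ray.* Fix $\sigma$. Let $E$ be the compact set of good $t$, and put $b=T-|E|$. We claim that
$$\int_E\varphi_\sigma'\ge T-3b/\gamma-\log(3/\gamma^2).\tag{7}$$
This is trivial if $E$ is empty. Otherwise, let $t_0=\min E$, $t_1=\max E$ and $x_1=x(t_1,\sigma)$.

On the segment $[0,x_1]$, (4) applies at $x_1$ with $w\le1/\gamma$. It gives $\|\nabla f\|_*\le3\gamma^{-2}e^{-t_1}f(x_1)$ there. Since $f$ vanishes where this segment meets the unit sphere,
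$$\varphi_\sigma(t_1)-\varphi_\sigma(t_0)\ge t_1-t_0-\log(3/\gamma^2)\ge T-b-\log(3/\gamma^2).$$

Now let $(t,t+u)$ be a component of $[t_0,t_1]\setminus E$. Apply (4) at its left endpoint, with $w=(e^u-1)/\gamma$. Bernoulli's inequality gives $1+w\le e^{u/\gamma}$, so
$$\varphi_\sigma(t+u)-\varphi_\sigma(t)\le2\log(1+w)\le2u/\gamma.$$
The components have total length at most $b$. Subtracting their contributions proves (7).

*Step 3.* Average (7) over $\sigma$, integrate (6) over $t$, and divide by $T$. Since $\log(3/\gamma^2)\le T/2$, we obtain
$$\tfrac12\le108\theta^2/\gamma^2+4\eta/\gamma.$$
This fails if $\gamma>20\max\{\eta,\theta\}$.

**(b)** Let $L<\infty$ be the global constant. It is positive, since $f$ is not affine. Fix $t$ and add the $N$ terms of (2) one at a time. The linear Taylor terms have mean zero, so
$$\mathbb E_\sigma f(x(t,\sigma))\le f(0)+\frac{LNe^{2t}}{2\Gamma^2}\le18L\theta^2(e^t-1)^2.$$
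The certified radius satisfies $Lr^2/2\le f(x)$. Hence $\mathbb E(r/\varepsilon^*)^2\le36\theta^2$, and Markov's inequality applies. ∎

### An insertion lemma

Define $|x|=n^{1/p-1/2}\|x\|_2$ for $p\le2$, and $|x|=\|x\|_q$ for $p>2$. Write $\Delta_h^2g(x)=g(x+h)+g(x-h)-2g(x)$. Then
$$|x|\ge\|x\|,\qquad\Delta_h^2\big(\tfrac12|\cdot|^2\big)\le S\|h\|^2,\tag{8}$$
where $S=\theta^{-2}$ for $p\le2$ and $S=4\theta^{-2}$ for $p>2$. The second case uses $n^{1/q-1/p}\le2$ and the inequality
$$\|x+h\|_q^2+\|x-h\|_q^2\le2\|x\|_q^2+2(q-1)\|h\|_q^2\qquad(q\ge2)$$
of Ball et al. (1994). Upper bounds on $\Delta_h^2$ are preserved by infima, and lower bounds by suprema.

**Lemma A.1** (cf. Kryštof, 2018). Let $u\le v$ be locally bounded, with $\Delta_h^2u\ge-M\|h\|^2$ and $\Delta_h^2v\le M\|h\|^2$ for all $h$. Then there is a $g\in C^1$ with $u\le g\le v$ and $|\partial_h^2g|\le M\|h\|^2$ almost everywhere. Its gradient is $2M$-Lipschitz, and $M$-Lipschitz if $p=2$.

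*Proof.* Let $g$ be the supremum of all functions $w\le v$ satisfying the lower bound on second differences. Then $g\ge u$, and $g$ belongs to this family. For each $h$, so does
$$\tfrac12\big(g(\cdot+h)+g(\cdot-h)-M\|h\|^2\big).$$
This function is therefore at most $g$, which gives $|\Delta_h^2g|\le M\|h\|^2$.

After adding a large quadratic, $g$ is midpoint convex and locally bounded, hence continuous. Its mollifications have Hessians satisfying $|h^\top Hh|\le M\|h\|^2$. Polarize and pass to the limit. ∎

### Proof of Proposition 2.4

**(a)** Let $d_\pm(x)$ be the $|\cdot|$-distance from $x$ to the complement of $\Omega_\pm$. Put
$$u_\pm(x)=\sup_y\big[\tfrac14d_\pm(y)^2-\tfrac12|x-y|^2\big],\qquad v_\pm=\tfrac12d_\pm^2.$$
Taking $y=x$, and using $d_\pm(y)^2\le2d_\pm(x)^2+2|x-y|^2$, we get $d_\pm^2/4\le u_\pm\le v_\pm$. By (8), Lemma A.1 inserts functions $g_\pm$ with $M=S$. Nonnegativity and the quadratic Taylor bound give
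$$\|\nabla g_\pm\|_*^2\le2Sg_\pm\le Sd_\pm^2.$$

The function $f=g_+-g_-$ is a model. Its gradient vanishes on $Z$, and every segment between the classes meets $Z$. So its global constant is at most $2S$, and at most $1$ if $p=2$. On $\Omega_\pm$, the radius $r=d_\pm/(5\sqrt S)\ge\theta\varepsilon^*/10$ satisfies (1), because $\frac15+\frac1{25}<\frac14$.

For $p=2$, drop the subscripts and put $a=\|\nabla g(x)\|$ and $z=x-\nabla g(x)/2$. Then
$$\tfrac14d(x)^2-\tfrac18a^2\le u(z)\le g(z)\le g(x)-\tfrac38a^2.$$
So $r=d(x)/\sqrt6$ satisfies
$$ra+\tfrac12r^2\le\tfrac14a^2+\tfrac32r^2=\tfrac14\big(a^2+d(x)^2\big)\le g(x).$$

**(b)** We first smooth $\varepsilon^*$ off $Z$. Take a locally finite smooth partition of unity $(\chi_i)_{i\ge1}$ on $\mathbb R^n\setminus Z$, with compact supports. Choose mollifications $\varepsilon_i$ of $\varepsilon^*$ such that, on the support of $\chi_i$,
$$|\varepsilon_i-\varepsilon^*|\le\varepsilon^*/2,\qquad|\varepsilon_i-\varepsilon^*|\,\|\nabla\chi_i\|_*\le2^{-i}.$$
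Then $\tilde\varepsilon=\sum\chi_i\varepsilon_i$ is within a factor $2$ of $\varepsilon^*$. Since $\sum\nabla\chi_i=0$, it satisfies $\|\nabla\tilde\varepsilon\|_*\le2$. Thus $\tau=\log\tilde\varepsilon$ has $\|\nabla\tau\|_*\le4/\varepsilon^*$.

By averaging over $a\in[0,1]$, choose $a$ with $\mu\{\operatorname{dist}(\tau,a+\mathbb Z)<\eta/2\}\le\eta$. Take a smooth staircase $\psi$ with $|\psi(t)-t|\le1$ and $0\le\psi'\le4/\eta$, whose derivative vanishes at distance at least $\eta/4$ from $a+\mathbb Z$. Set $f=\pm e^{2\psi(\tau)}$ on $\Omega_\pm$ and $f=0$ on $Z$. Then
$$c(\varepsilon^*)^2\le|f|\le C(\varepsilon^*)^2,\qquad\|\nabla f\|_*\le C\varepsilon^*/\eta,$$
so $f$ is a $C^1$ model.

Suppose $\operatorname{dist}(\tau(x),a+\mathbb Z)\ge\eta/2$. If $\|y-x\|\le\eta\varepsilon^*(x)/32$, then $|\tau(y)-\tau(x)|\le\eta/4$, so $\nabla f(y)=0$. For all other $y$,
$$\|\nabla f(y)\|_*\le C\big(\varepsilon^*(x)+\|y-x\|\big)/\eta\le C'\|y-x\|/\eta^2.$$
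Hence $\nabla f(x)=0$ and $L(x)\le C'/\eta^2$. So (1) certifies radius $c\eta\varepsilon^*(x)$. ∎

### Proof of Proposition 2.5

The lower bound is Proposition 2.4(a). For the upper bounds, take $\Omega_-=\{x_1<0,\ x_2<0\}$, and let $\mu$ be uniform on $\{te_1:0<t<1\}$. Here $\varepsilon^*(te_1)=t$. Every model vanishes on the rays in directions $-e_1,\dots,-e_n$, so $\nabla f(0)=0$. Put $\phi(t)=f(te_1)$.

In the global case, $\phi\le Lt^2/2$. So (1) with $r=\rho t$ gives $\rho t\phi'\le(1-\rho^2)\phi$. Integrating, $\phi(t)\ge\phi(1)t^{(1-\rho^2)/\rho}$. Letting $t\to0$ forces $(1-\rho^2)/\rho\ge2$, that is, $\rho\le\sqrt2-1$.

In the anchored case, $L(te_1)\ge|\phi'(t)|/t$. So $(\rho+\rho^2/2)t\phi'\le\phi$. Since $\phi(t)=o(t)$, the same argument forces $\rho+\rho^2/2\le1$. ∎

### Proof of Proposition 2.6

Suppose $r$ is an attack certificate at $x=x(t,\sigma)$. Choose an extreme point $\delta$ of the ball of radius $r$ that minimizes $\langle\nabla f(x),\delta\rangle$. The quadratic Taylor bound gives $f(x+\delta)\le0$, so $\|x+\delta\|\le1$.

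For $p=1$, $\delta$ changes one coordinate. The others already have norm at least $e^t/2>1$, a contradiction.

For $p=\infty$, all $|\delta_j|$ equal $r$, so all $|x_j|$ lie in $[r-1,r+1]$. But $N\ge2$, so $x$ has one coordinate of modulus $e^t$ and another of modulus at most $e^t/3$. These differ by more than $2$. ∎

### Proof of Theorem 3.2: upper bounds

Two points at distance $2$ give the bound $r\le2$, also in the stronger form. This suffices when $n<10k$, and in the anchored case when $k-1\le s$. Otherwise, let $m$ be the largest power of two with $10km\le n$. Then $m\ge n/(20k)$.

*The data.* We have $\sum_{i<k}\binom{10k}i\le(10e)^k<2^{5k}$. So we can greedily choose $10k$ columns in $\mathbb F_2^{5k}$ of which any $k$ are linearly independent. The row space is a code with at most $2^{5k}$ words. By the same count, the Hamming balls of radius $k-1$ around these words do not cover $\mathbb F_2^{10k}$. Hence some coset is at distance at least $k$ from the code.

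Let $\pi_+$ and $\pi_-$ be uniform on the code and on this coset, written as sign vectors. Under either law, any $k$ coordinates are independent uniform signs. The two laws therefore have equal moments through degree $k$.

Let $h_1,\dots,h_m$ be the columns of a $\pm1$ Hadamard matrix, and define
$$U_jz=(10k)^{-1/p}\,e_j\otimes z\quad(p\le2),\qquad U_jz=(10km)^{-1/p}\,h_j\otimes z\quad(p>2).$$
Then $\|U_jz\|=1$ for sign vectors $z$. Put $X_\pm=\sum_{j\le m}U_j\zeta_j$ with independent $\zeta_j\sim\pi_\pm$. These variables are uniform on sets $A_\pm$ of equal size.

Points of opposite classes differ in at least $km$ signs. Consequently,
$$\operatorname{dist}(A_+,A_-)\ge m^{1/s}/5.\tag{9}$$
For $p>2$, this uses the orthogonality of the $h_j$ and $\|x\|_p\ge(10km)^{1/p-1/2}\|x\|_2$.

Any partial sum of the $U_j\zeta_j$, with either law in each block, has expected norm at most $B=2\sqrt q\,m^{1/s}$. This is immediate for $p\le2$. For $p>2$, bound the norm by the $\ell_q$ norm and apply Khintchine's inequality to each coordinate.

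*Certificates force large averages.* Assume that $\pm f\ge0$ within distance $r$ of $A_\pm$, and that at least half of the points are certified. Define
$$F(x)=\int_0^1f(x+tre_1)\,dt,\qquad\mathcal D=\mathbb EF(X_+)-\mathbb EF(X_-).$$
We have $\pm F\ge0$ on $A_\pm$, strictly at certified points. So $\mathcal D>0$.

Let $Q_k$ be the Legendre polynomial on $[0,1]$. It is bounded by $1$ in modulus, is orthogonal to lower degrees, and satisfies $\int_0^1t^kQ_k=(k!)^2/(2k+1)!\ge8^{-k}$. If $x$ is certified with constant $L$, then
$$\pm f(x+tre_1)\ge\lambda(t):=\pm P_x(tre_1)-Lr^kt^k/k!\ge0.$$
It follows that
$$\pm F(x)\ge\int_0^1\lambda\ge-\int_0^1\lambda Q_k\ge L(r/8)^k/k!.\tag{10}$$

*Global constants.* Replace $\pi_+$ by $\pi_-$ one block at a time. At step $j$, expand $f$ to degree $k-1$ around $Y_j+tre_1$, where $Y_j$ is the sum of the other blocks. The polynomial terms cancel in expectation, so $\mathcal D\le2mL/k!$. In particular, $L>0$.

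By (10), $\mathcal D\ge L(r/8)^k/k!$. Hence $r^k\le C^km$.

*Anchored constants.* By Markov's inequality, at least a quarter of the data points are certified and have norm at most $4B$. Among them, choose $x_0$ minimizing $L_k$, and put $L=L_k(x_0)$. By (10),
$$\mathcal D\ge\tfrac12L(r/8)^k/k!.$$
Some point of the opposite class has norm at most $B$. The sign assumption therefore gives $r\le5B$.

Subtracting the Taylor polynomial at $x_0$ from $f$ leaves $\mathcal D$ unchanged. The difference $\tilde f$ satisfies $\|D^{k-1}\tilde f(y)\|\le L\|y-x_0\|$ everywhere. Repeat the replacement argument for $\tilde f$, expanding only to degree $k-2$:
$$\mathcal D\le2m\,\frac{L(B+r+1+4B)}{(k-1)!}\le\frac{22mLB}{(k-1)!}.$$
Again $L>0$, and so $r^k\le C^k\sqrt q\,m^{1+1/s}$.

Finally, rescale the data by $10m^{-1/s}$. By (9), the classes are then at distance at least $2$. The two bounds become
$$r^k\le C^km^{1-k/s}\qquad\text{and}\qquad r^k\le C^k\sqrt q\,m^{1-(k-1)/s}.$$
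Substituting $m\ge n/(20k)$ finishes the proof. ∎

### Proof of Theorem 3.2: lower bounds

**Lemma A.2** (Smoothing kernel). There is a smooth positive density $\kappa$, with integrable derivatives, such that $\kappa\{\|\xi\|\ge1/4\}\le1/(4n^2)$. Moreover, for $\|h\|\le1$ and $0\le j\le k$,
$$\|\partial_h^j\kappa/\kappa\|_{L^2(\kappa)}\le K_j:=j!\,e^k(C\sqrt q)^j(n/k)^{j/s}.$$

*Proof.* We first find a density $\nu$ on $\mathbb R$, extending to an entire function, such that
$$\int\frac{|\nu(t+z)|^2}{\nu(t)}\,dt\le e^{C|z|^s}\quad(z\in\mathbb C),\qquad\nu^{\otimes n}\{\|\xi\|\ge C\sqrt q\,n^{1/p}\}\le\frac1{4n^2}.\tag{11}$$

For $p\ge2$, take the standard Gaussian. The integral equals $e^{|z|^2}$. The tail bound follows from Gaussian concentration, since $\mathbb E\|\xi\|\le\sqrt q\,n^{1/q}\le2\sqrt q\,n^{1/p}$ and $qn^{2/q}\ge2+2\log n$.

For $p<2$, take $\nu(t)$ proportional to $\operatorname{sinc}^{10}t+\operatorname{sinc}^{10}(t-\pi/2)$, where $\operatorname{sinc}t=\sin t/t$. It is comparable to $(1+|t|)^{-10}$ and satisfies $|\nu(t+z)|\le Ce^{C|z|}\nu(t)$. This proves the integral bound for $|z|\ge1$.

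For $|z|\le1$, Cauchy's estimate gives $|\nu(t+z)-\nu(t)|\le C|z|\nu(t)$. Also $\int\nu(t+z)\,dt=1$ by analyticity. The integral in (11) therefore equals
$$1+\int\frac{|\nu(t+z)-\nu(t)|^2}{\nu(t)}\,dt\le1+C|z|^2.$$
The eighth moment of $\nu$ is finite, so $\mathbb E\big(\sum_i(\xi_i^2-\mathbb E\xi_i^2)\big)^4\le Cn^2$. Markov's inequality and $\|\xi\|\le n^{1/p-1/2}\|\xi\|_2$ give the tail bound.

Let $\kappa$ be the density of $\xi/(4C\sqrt q\,n^{1/p})$. Since $\|h\|_s\le n^{1/s-1/p}$, multiplying (11) over the coordinates gives
$$\|\kappa(\cdot+zh)/\kappa\|_{L^2(\kappa)}\le\exp\big((C'\sqrt q\,|z|)^sn\big).$$
Apply Cauchy's formula in $z$ on the circle where the exponent equals $k$. ∎

Now let $A_\pm$ be at distance at least $2$. Their $1/2$-neighborhoods $A_\pm'$ are at distance at least $1$. Let $d_\pm$ be the $|\cdot|$-distance to $A_\pm'$. Since $d_+^2+d_-^2\ge1/2$,
$$\max\{-1,1-4d_+^2\}\le\min\{1,-1+4d_-^2\}.$$
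Lemma A.1 inserts a function $g$ with $M=8S\le32q\,n^{2/s-1}$. It satisfies $|g|\le1$, and $g=\pm1$ on $A_\pm'$.

Put $f=g*\kappa$. Then $\pm f\ge1/2$ within distance $1/4$ of $A_\pm$. If $r\le1/4$ and $Lr^k/k!\le1/4$, Taylor's theorem gives $\pm P_x(\delta)\ge1/4$ for $\|\delta\|\le r$, so (3) holds. It remains to bound $L$.

For $2\le j\le k$, we have $\partial_h^jf=\partial_h^2g*\partial_h^{j-2}\kappa$. Using $n^{2/s-1}\le k(n/k)^{2/s-1}$,
$$\|D^jf\|\le8SK_{j-2}\le k!\,(C\sqrt q)^k\Lambda_j.\tag{12}$$
Taking $j=k$ and polarizing gives the global bound.

For the anchored bound, let $k\ge3$ and $x\in A_\pm$. If $\|y-x\|\ge1/4$, the quotient defining $L_k(x)$ is at most $8\sup\|D^{k-1}f\|$, which (12) controls. If $\|y-x\|\le1/4$, then $\partial_h^2g(y-\xi)=0$ for $\|\xi\|<1/4$. Cauchy–Schwarz and Lemma A.2 then give
$$\|D^kf(y)\|\le8SK_{k-2}/n\le k!\,(C\sqrt q)^k\Lambda_{k-1},$$
since $\Lambda_k\le n\Lambda_{k-1}$. Polarizing and integrating along the segment from $x$ to $y$, we conclude that $L_k(x)\le k!\,(C'\sqrt q)^k\Lambda_{k-1}$.

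For $k=2$, instead mollify $\max\{-1,1-2\operatorname{dist}(\cdot,A_+')\}$ with a kernel supported in the ball of radius $1/4$. The result is $2$-Lipschitz and equals $\pm1$ within distance $1/4$ of $A_\pm$. Thus $L_2(x)\le8$ on the data, and radius $1/2$ is certified. ∎
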